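# Private and Byzantine-Robust Federated Optimization Needs Exponentially Many Clients to Escape Saddle Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for non-convex federated learning under local differential privacy and Byzantine attacks bound only the gradient norm, so they allow a saddle point as output. We show that this limitation is unavoidable. In dimension $d$, with privacy level $\varepsilon\le1$ and a Byzantine fraction $\delta_{\rm byz}$, reaching an approximate local minimum requires $\exp(\Omega(\delta_{\rm byz}\sqrt d/\varepsilon))$ clients. The bound holds for every fully interactive protocol, on a smooth objective whose only critical points are one strict saddle and two global minimizers. Polynomially many clients suffice if we drop privacy, the attackers, or the curvature requirement. A one-bit protocol attains the same exponent without bounded gradients. Consequently, the largest Byzantine fraction that $n$ clients can tolerate is $\Theta(\varepsilon\min\{1,\log n/\sqrt d\})$. For $1<\varepsilon\le d$ and polynomial $n$, it is $\widetilde\Theta(\sqrt{\varepsilon/d})$.

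## 1 Introduction

A federated system faces two kinds of distrust. Clients do not trust the server with their data, which calls for local differential privacy (LDP). The server does not trust every client to follow the protocol, which calls for Byzantine robustness. These protections interfere, because the randomness that hides an honest client's data also hides a malicious client's lies.

A recurring question is whether this interference grows with the model dimension $d$. Guerraoui et al. (2021) argued that it does for standard combinations of the two defenses. Allouah et al. (2023) showed that for strongly convex losses a better aggregator makes the joint cost dimension-free. Islamov et al. (2026) treat smooth non-convex losses with unbounded gradients, assuming bounded heterogeneity only at initialization. Their bound contains the joint term $\sqrt{\delta_{\rm byz}d}/\varepsilon$, and they leave lower bounds in this setting open.

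Their guarantee concerns the gradient norm. On a non-convex problem, a model can have zero gradient and have learned nothing. This leads to the question studied here:

> *How many Byzantine clients can a locally private protocol tolerate if it must reach a local minimum?*

**Main Contributions.**

- We prove that a Byzantine fraction of order $\varepsilon\log n/\sqrt d$ can prevent every $\varepsilon$-LDP protocol from decreasing the objective at all (Theorem 5.1). Rounds, message lengths and computation are unrestricted.
- We give a protocol that tolerates this fraction, up to a constant factor at constant accuracy (Theorem 5.2). It uses the assumptions of Islamov et al. (2026) and a Lipschitz Hessian.
- We determine the threshold up to logarithms for every $\varepsilon>1$. The barrier therefore extends to shuffled local reports, record-level privacy, and secure aggregation with independent Gaussian noise (Section 5.1).

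## 2 Related Works

**Private and Byzantine-Robust Learning.** Besides the works above, Xiang et al. (2026) obtain optimal strongly convex rates with a trusted server, and Boudou et al. (2026) study generalization. Cheu et al. (2021) and Acharya et al. (2021) prove dimension-dependent manipulation bounds for non-interactive estimation of discrete distributions. For Euclidean means, and hence for gradients, Cheu et al. show that the manipulation error has no polynomial dependence on $d$.

**Escaping Saddle Points.** Approximate local minima can be found under privacy (Wang et al., 2019; Liu et al., 2023) and under Byzantine attacks (Yin et al., 2019; Allen-Zhu et al., 2021; Ghosh et al., 2021). Yin et al. introduced the saddle point attack and gave a non-private defense. We know of no earlier bounds under both constraints.

**Statistical Queries.** LDP is closely tied to statistical queries (Kasiviswanathan et al., 2011). The closest precursor of our lower bound is Li et al. (2019). They use a hidden rank-one mean to show that estimating a matrix mean in operator norm with polynomially many queries requires tolerance about $d^{-1/2}$. We also hide a rank-one mean. We need a different concentration inequality to cover large $\varepsilon$, and an attack that works when clients speak many times.

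Lemma 4.2 in their arXiv version states an exponent quadratic in the tolerance, which would conflict with our upper bound. That exponent appears too strong. It rests on a Gaussian tail bound, but on their instance the query that sums all entries has mean proportional to $(\sum_ia_i)(\sum_jb_j)$ for random signs $a_i,b_j$, and this product has exponential tails. We do not use that lemma.

*Table 1. Tolerable Byzantine fraction at constant accuracy, with a sufficiently large polynomial number of clients.*

| Goal | Privacy | Fraction | Source |
|---|---|---|---|
| Stationary point | $\varepsilon\le1$ | $\widetilde\Omega(\varepsilon^2/d)$ | Islamov et al. (2026) |
| Stationary point | $\varepsilon\le1$ | $\Omega(\varepsilon)$ | Corollary 5.4 |
| Local minimum | none | $\Theta(1)$ | Corollary 5.4 |
| **Local minimum** | $\varepsilon\le1$ | $\Theta(\varepsilon\log n/\sqrt d)$ | **Theorems 5.1 and 5.2** |
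| **Local minimum** | $1<\varepsilon\le d$ | $\widetilde\Theta(\sqrt{\varepsilon/d})$ | **Theorems 5.1 and 5.2** |

## 3 Preliminaries

Throughout, $c$ and $C$ denote positive universal constants that may change between occurrences.

**Problem Formulation.** There are $n$ clients. An unknown set $\mathcal B$ of at most $\delta_{\rm byz}n$ clients is Byzantine, where $\delta_{\rm byz}<1/2$. This set is fixed before the protocol starts. The remaining clients form $\mathcal G$, with $G=|\mathcal G|$, and the objective on $\mathbb R^d$ is
$$f(x)=\frac1G\sum_{i\in\mathcal G}f_i(x).$$
Byzantine clients may send anything. They know all losses and all communication so far, but not the server's unused random coins.

A *protocol* has finitely many steps. At each step the server chooses a client and a query, using its coins and all earlier replies. Honest clients use independent private randomness and may keep state. Replies have densities with respect to a fixed $\sigma$-finite measure, which covers both discrete and Gaussian messages. The *transcript* consists of the server's coins and all replies. The output $\hat x$ is a function of it.

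**Differential Privacy.** We use the fully interactive notion (Joseph et al., 2019).

**Definition 3.1.** A protocol is $(\varepsilon,\delta)$-LDP if its transcript laws in honest executions satisfy $\mathbb P(E)\le e^\varepsilon\mathbb P'(E)+\delta$ for all events $E$, whenever the two inputs differ in one client's loss.

**Assumptions.**

**Assumption 3.1.** For $i\in\mathcal G$, $\nabla f_i$ is $L$-Lipschitz and $\nabla^2f_i$ is $M$-Lipschitz in operator norm.

**Assumption 3.2.** Each honest client can draw independent unbiased stochastic gradients with variance at most $\sigma^2$.

**Assumption 3.3.** With $f^\star=\inf f$, we have $L(f(x^0)-f^\star)\le\Delta$ and $\max_{i\in\mathcal G}\|\nabla f_i(x^0)-\nabla f(x^0)\|^2\le\Delta$.

We consider parameters with $\chi:=M^2\Delta/L^4\ge1$. For upper bounds this loses no generality, since $M$ can be increased. We measure error by
$$\mathcal E(x)=\max\left\{\frac{\|\nabla f(x)\|^2}{\Delta},\ \frac{-\lambda_{\min}(\nabla^2f(x))}{L}\right\}.$$
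Small $\mathcal E$ is the usual second-order notion of an approximate local minimum. The initial point always satisfies $\mathcal E(x^0)\le2$.

## 4 Algorithm Design

Fix a target $\rho\in(0,1]$ and a failure probability $\alpha\in(0,1)$. Put $\varepsilon_1=\min\{\varepsilon,1\}$ and $\vartheta=\tanh(\varepsilon_1/2)\ge\varepsilon_1/3$. For $t\in[-1,1]$, let $\mathrm{RR}(t)$ be a random sign with mean $\vartheta t$. Releasing this sign is $\varepsilon_1$-private. Let $\mathrm{clip}_B$ be the projection onto $[-B,B]$.

In a *probe*, the server sends a fresh random seed and the client replies. The server then computes a score $\psi_w$ for each unit vector $w$. Missing or malformed signs are replaced by $+1$.

**Vector Probe.** This is a public-coin version of the estimator of Duchi et al. (2013); see also Cheu et al. (2021). The input is a vector $g$ with $\|g\|\le1$, and the seed $\omega$ is standard Gaussian. Set
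$$y=\mathrm{RR}\big(\|g\|\operatorname{sign}\langle g,\omega\rangle\big),\qquad \tilde g=\sqrt{\pi/2}\;y\,\omega/\vartheta,\qquad\psi_w=\langle w,\tilde g\rangle.$$

**Window Probe ($\varepsilon\le1$).** The input is a symmetric matrix $H$ with $\|H\|\le1$. The seed is a pair of independent standard Gaussian vectors $\omega,\omega'$. For $1\le s\le d^{1/4}$ and a standard Gaussian $Z$, let
$$\pi_s=\mathbb P(Z\in[s,s+1]),\qquad m_s=\mathbb E[Z\mid Z\in[s,s+1]].$$
With $B=28\sqrt d\log(1400/\rho)$, set
$$y=\mathrm{RR}\left(\frac{\mathrm{clip}_B(\omega^\top H\omega')}{B}\right),\qquad
\psi_w=\frac{By}{\vartheta\pi_s^2m_s^2}\,\mathbf 1\big\{\langle\omega,w\rangle,\langle\omega',w\rangle\in[s,s+1]\big\}.$$
To evaluate $w$, the server uses only the rare seeds that are well aligned with $w$. On these seeds the signal $w^\top Hw$ is magnified by about $s^2$, while the share of Byzantine replies is unchanged.

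**Averaged Probe ($\varepsilon>1$).** Regard $H/\sqrt d$ as a vector in the unit ball of $\mathbb R^{d^2}$. Apply $j_0=\min\{\lfloor\varepsilon\rfloor,d\}$ independent vector probes to it, obtaining $\tilde g_1,\dots,\tilde g_{j_0}$. With $B'=1+C\sqrt{(d/j_0)\log(2d/\rho)}$, set
$$\psi_w=\mathrm{clip}_{B'}\Big(\frac{\sqrt d}{j_0}\sum_j\langle ww^\top,\tilde g_j\rangle\Big).$$

**Polling.** A *poll* draws $m$ clients uniformly from those never used before, probes each once, and averages their scores. A gradient poll applies the vector probe to local estimates of $\nabla f_i(x)/\tau$, where $\tau=35\sqrt{\Delta/\rho}$. A curvature poll applies the window or averaged probe to local estimates of $\nabla^2f_i(x)/L$. Appendix D builds these estimates from stochastic gradients.

**Randomized Escape Steps.** Steps along negative curvature receive a random sign, as in Allen-Zhu and Li (2018). Their sum is a martingale, so the iterates tend to stay in a ball where smoothness bounds every local gradient.

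> **Algorithm 1.** Let $D=32\sqrt{\Delta/\rho}/L$, $T=\lceil800\chi/\rho^3\rceil$ and $K=\lceil\log_2(2/\alpha)\rceil$. Let $\mathcal N$ be a smallest $(\rho/8)$-net of the unit sphere.
>
> Make up to $K$ attempts. Each starts at $x=x^0$ and is abandoned after $T$ iterations, or as soon as $\|x-x^0\|>D$. One iteration is:
>
> 1. Run a gradient poll at $x$. Let $\hat g$ be $\tau$ times the average of the vectors $\tilde g$.
> 2. If $\|\hat g\|\ge\frac34\sqrt{\rho\Delta}$, set $x\leftarrow x-\frac{\sqrt{\rho\Delta}}{2L}\frac{\hat g}{\|\hat g\|}$ and end the iteration.
> 3. Run a curvature poll at $x$, with average scores $\hat q(w)$. Choose $w\in\mathcal N$ minimizing $\hat q$.
> 4. If $\hat q(w)>-\rho/2$, return $x$. Otherwise set $x\leftarrow x\pm\frac{\rho L}{4M}w$ with a fresh fair sign.
>
> If all attempts are abandoned, return $x^0$.

## 5 Theoretical Analysis

Both bounds are expressed through
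$$\kappa(n)=\frac1{\min\{\varepsilon,1\}}+\frac{\sqrt d}{\min\{\varepsilon,\sqrt\varepsilon\}\,\log n}.$$

**Theorem 5.1 (Lower bound).** Let $\varepsilon>0$, $\delta\le1/(400n)$, $d\ge C$ and $\delta_{\rm byz}n\ge C$. Put $\rho_\star=\min\{1,\kappa(n)\delta_{\rm byz}\}$. For every $(\varepsilon,\delta)$-LDP protocol, there are an instance satisfying Assumptions 3.1–3.3 and a Byzantine attack such that, with probability at least $0.9$,
$$f(\hat x)\ge f(x^0)\ge f^\star+0.03\,\Delta/L\qquad\text{and}\qquad\mathcal E(\hat x)\ge c\rho_\star.$$
This holds even if honest clients know their losses exactly. The instance has two further properties:

- The only critical points of $f$ are the strict saddle $x^0$ and two global minimizers.
- Every $\nabla f_i$ vanishes at $x^0$ and has norm at most $C\sqrt{\Delta/\rho_\star}$ everywhere.

The protocol may query and output any points, so random initialization does not help. When $\rho_\star=1$, the gradients are uniformly $O(\sqrt\Delta)$, so assuming bounded gradients does not help either.

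**Theorem 5.2 (Upper bound).** Let Assumptions 3.1–3.3 hold. There is $n_0=\widetilde O\big(\chi d^2/(\rho^6\varepsilon_1^2)\big)$, polylogarithmic in $1/\alpha$, with the following property. Suppose that $n\ge3n_0$ and
$$\kappa(n/n_0)\,\delta_{\rm byz}\le\frac{c\rho}{\log(2/\rho)}\quad\text{if }\varepsilon\le1,\qquad
\Big(1+\sqrt{d/\varepsilon}\Big)\delta_{\rm byz}\le\frac{c\rho}{\sqrt{\log(2d/\rho)}}\quad\text{if }\varepsilon>1.$$
Then, for suitable $m$ and $s$, Algorithm 1 is $(\varepsilon,0)$-LDP. Against every attack it returns $\hat x$ with $\mathcal E(\hat x)\le\rho$ with probability at least $1-\alpha$. Each client makes polynomially many oracle calls and sends at most $\max\{1,\varepsilon\}$ bits.

**Corollary 5.3 (Threshold).** Let $\varepsilon\le1$ and $d\ge C$. Fix $\chi$ and a sufficiently small constant $\rho$; the constants below may depend on them. Consider $(\varepsilon,0)$-LDP protocols that guarantee $\mathcal E(\hat x)\le\rho$ with probability at least $1/2$.

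1. For $n\ge n_0^2$, the largest tolerable Byzantine fraction is
$$\Theta\left(\varepsilon\min\left\{1,\frac{\log n}{\sqrt d}\right\}\right).$$
2. No such protocol exists for $C/\delta_{\rm byz}\le n\le\exp(c\,\delta_{\rm byz}\sqrt d/\varepsilon)$. If $\delta_{\rm byz}\le c\varepsilon$, then $\widetilde O(d^2/\varepsilon^2)\exp(C\delta_{\rm byz}\sqrt d/\varepsilon)$ clients suffice.

**Comparison to prior work.** The joint cost of privacy and robustness is dimension-free for strongly convex losses (Allouah et al., 2023). Corollary 5.4 below shows that, given enough clients, the dimension in the joint term of Islamov et al. (2026) can also be removed. Theorem 5.1 shows that for local minima it cannot be removed with any polynomial number of clients.

**Main Challenges in the Analysis.** The attackers must hide the escape direction from all $n$ interactions at once. We prove that, outside a very unlikely event, the hidden direction raises the likelihood of one client's entire conversation by a factor of at most $1+O(1/\kappa(n))$. The attackers then over-produce the conversations that this direction makes too rare. A one-sided invariant lets them do so online, with no loss in the number of rounds. The resulting transcript is close in law to an honest execution on pure noise, so the server cannot even detect the attack.

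### 5.1 Guarantees in Special Cases

**Removing one requirement.** The barrier needs privacy, attackers and curvature together.

**Corollary 5.4.** Let Assumptions 3.1–3.3 hold and $n\ge3n_0$. Each of the following is achievable with probability at least $1-\alpha$.

1. Without Byzantine clients: $\mathcal E(\hat x)\le\rho$ under $(\varepsilon,0)$-LDP.
2. Without privacy: $\mathcal E(\hat x)\le\rho$ whenever $\delta_{\rm byz}\le c\rho$.
3. Without the curvature requirement: $\|\nabla f(\hat x)\|^2\le\rho\Delta$ under $(\varepsilon,0)$-LDP whenever $\delta_{\rm byz}\le c\rho\varepsilon_1$.
4. With all requirements and in polynomial time: $\mathcal E(\hat x)\le\rho$ whenever $\delta_{\rm byz}\le c\rho\varepsilon_1/\sqrt d$.

**Weaker privacy models.** Recall that $(\mu^2/2)$-zero-concentrated privacy (zCDP) bounds the Rényi divergence of each order $q>1$ by $q\mu^2/2$.

**Corollary 5.5.** Let $d\ge C$ and $\delta_{\rm byz}n\ge C$. Theorem 5.1 holds with $\rho_\star$ of constant order in both cases below.

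1. The protocol is $(O(\log n),0)$-LDP and $\delta_{\rm byz}\ge\log^{3/2}n/\sqrt d$.
2. The transcript is $(\mu^2/2)$-zCDP in each client's loss and $\delta_{\rm byz}\ge\mu\log^{3/2}n/\sqrt d$.

A server can itself shuffle or sum the replies, so these operations do not evade the bound. The first case covers the usual range of amplification by shuffling. The second covers record-level $(\mu_0^2/2)$-zCDP with $N$ records per client, where group privacy gives $\mu=N\mu_0$. It also covers secure aggregation with independent Gaussian shares calibrated to a central level $\mu_0$, where $\mu=\sqrt n\,\mu_0$.

## 6 Conclusion and Limitations

With polynomially many clients, local privacy reduces the Byzantine fraction under which local minima can be found from a constant to about $\varepsilon/\sqrt d$. Several gaps remain.

- The bounds differ by $\log(1/\rho)$ at small accuracy, and by logarithms in $n$ and $d$ when $\varepsilon>1$.
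- The polynomial $n_0$ is not optimized.
- The search over $\mathcal N$ takes exponential time. The polynomial-time variant loses the factor $\log n$.
- The upper bound uses that $\mathcal B$ is fixed in advance.
- The lower bound does not cover a trusted server, secret correlated noise, or cryptographically enforced randomization.

## References

- J. Acharya, Z. Sun, H. Zhang. Robust testing and estimation under manipulation attacks. ICML, 2021.
- Z. Allen-Zhu, F. Ebrahimian, J. Li, D. Alistarh. Byzantine-resilient non-convex stochastic gradient descent. ICLR, 2021.
- Z. Allen-Zhu, Y. Li. Neon2: Finding local minima via first-order oracles. NeurIPS, 2018.
- Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, J. Stephan. On the privacy-robustness-utility trilemma in distributed learning. ICML, 2023.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
- T. Boudou, B. Le Bars, N. Gupta, A. Bellet. Unveiling the non-monotonic effect of privacy on generalization under Byzantine robustness. arXiv:2607.01492, 2026.
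- M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.
- A. Cheu, A. Smith, J. Ullman. Manipulation attacks in local differential privacy. IEEE S&P, 2021.
- J. Duchi, M. Jordan, M. Wainwright. Local privacy and statistical minimax rates. FOCS, 2013.
- A. Ghosh, R. K. Maity, A. Mazumdar, K. Ramchandran. Escaping saddle points in distributed Newton's method with communication efficiency and Byzantine resilience. arXiv:2103.09424, 2021.
- R. Guerraoui, N. Gupta, R. Pinot, S. Rouault, J. Stephan. Differential privacy and Byzantine resilience in SGD: Do they add up? PODC, 2021.
- P. Huber. A robust version of the probability ratio test. Ann. Math. Statist., 1965.
- R. Islamov, G. Malinovsky, A. Gaponov, A. Lucchi, P. Richtárik, E. Gorbunov. Byzantine-robust and differentially private federated optimization under weaker assumptions. arXiv:2603.23472, 2026.
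- M. Joseph, J. Mao, S. Neel, A. Roth. The role of interactivity in local differential privacy. FOCS, 2019.
- S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SIAM J. Comput., 2011.
- B. Klartag, O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. STOC, 2011.
- J. Li, A. Nikolov, I. Razenshteyn, E. Waingarten. On mean estimation for general norms with statistical queries. arXiv:1902.02459, 2019.
- D. Liu, A. Ganesh, S. Oh, A. Thakurta. Private (stochastic) non-convex optimization revisited: Second-order stationary points and excess risks. NeurIPS, 2023.
- R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- D. Wang, C. Chen, J. Xu. Differentially private empirical risk minimization with non-convex loss functions. ICML, 2019.
- M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, L. Su. Optimal Byzantine-resilient federated learning with user-level differential privacy. arXiv:2611.10898, 2026.
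- D. Yin, Y. Chen, K. Ramchandran, P. Bartlett. Defending against saddle point attack in Byzantine-robust distributed learning. ICML, 2019.

# Appendix

## A Notation

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. For random variables, $\|\cdot\|_q$ is the $L^q$ norm. We write $t_+=\max\{t,0\}$.

We use the following standard facts (Boucheron et al., 2013; Vershynin, 2018).

- If $U$ is an $\ell$-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{t(U-\mathbb EU)}\le e^{t^2\ell^2/2}$ for all real $t$. Hence $\|U-\mathbb EU\|_q\le C\ell\sqrt q$.
- A standard Gaussian $k\times k$ matrix $W$ satisfies $\mathbb E\|W\|\le2\sqrt k$.
- The unit sphere of $\mathbb R^d$ has an $\eta$-net of size at most $(1+2/\eta)^d$.
- If adapted variables satisfy $\mathbb E[e^{X_j^2/V^2}\mid\mathcal F_{j-1}]\le2$, then $\big|\frac1m\sum_{j\le m}(X_j-\mathbb E[X_j\mid\mathcal F_{j-1}])\big|\le CV\sqrt{t/m}$ with probability at least $1-2e^{-t}$.

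**The hidden direction.** Let $k=\lfloor d/2\rfloor$. Draw independently a standard Gaussian matrix $A\in\mathbb R^{k\times k}$, a standard Gaussian vector $\xi\in\mathbb R^k$, and $v$ uniform on $\{\pm k^{-1/2}\}^k$. Put
$$u=Av+\xi,\qquad z=(u,v).$$
Then $u\sim N(0,2I)$ is independent of $v$. Given $z$, we have $Av\sim N(u/2,I/2)$, and $A$ is unaffected on $v^\perp$. So the conditional law $P_z$ of $A$ is the law of
$$\tfrac12uv^\top+W\big(I-(1-2^{-1/2})vv^\top\big),\qquad W\text{ standard Gaussian}.\tag{1}$$

## B Useful Lemmas

The first lemma says that conditioning $z$ on a moderately rare event barely changes the density of $A$. It is similar in spirit to the sampling theorem of Klartag and Regev (2011).

**Lemma B.1.** Let $p\ge1$, $q\ge2$ and $qp^2\le k$. Let $0\le h\le e^p$ with $\mathbb Eh(z)=1$, and put $\Lambda(A)=\mathbb E[h(z)\mid A]$. Then $\|\Lambda-1\|_q\le Cp\sqrt{q/k}$.

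*Proof.* With $\varphi$ the standard Gaussian density, $\Lambda(A)=\mathbb E_v\int h(u,v)\varphi(u-Av)\,du$. So $\Lambda$ is positive and smooth, and
$$\nabla\Lambda(A)=\mathbb E_{\xi,v}\big[h(Av+\xi,v)\,\xi v^\top\big].$$
Fix $E$ with $\|E\|_F=1$ and singular values $s_j$, and let $Y=\sqrt k\,\xi^\top Ev$. Averaging over $v$ and then over $\xi$ gives
$$\mathbb Ee^{Y/2}\le\mathbb Ee^{\|E^\top\xi\|^2/8}=\prod_j(1-s_j^2/4)^{-1/2}\le2/\sqrt3<e^{1/6}.$$
Reweight the law of $(\xi,v)$ by the density $h(Av+\xi,v)/\Lambda(A)$, which is at most $e^p/\Lambda(A)$. By Jensen's inequality, the reweighted mean of $Y/2$ is at most $p+\frac16-\log\Lambda(A)$. Since $-t\log t\le1/e$,
$$\langle E,\nabla\Lambda\rangle\le\frac{2\Lambda}{\sqrt k}\Big(p+\frac16-\log\Lambda\Big)\le\frac{3p}{\sqrt k}(1+\Lambda).$$
Thus $U=\log(1+\Lambda)$ is Lipschitz in Frobenius norm with constant $\ell=3p/\sqrt k$.

As $\mathbb Ee^U=2$, we have $\mathbb EU\le\log2$. Gaussian concentration gives $\|e^U\|_{2q}\le2e^{q\ell^2}\le2e^9$. Let $U'$ be an independent copy of $U$. Using $|e^a-e^b|\le|a-b|(e^a+e^b)/2$,
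$$\|\Lambda-1\|_q\le\|e^U-e^{U'}\|_q\le\|U-U'\|_{2q}\,\|e^U\|_{2q}\le C\ell\sqrt q.\qquad\square$$

Next, privacy with respect to $A$ implies much stronger privacy with respect to $z$.

**Lemma B.2.** Let $K_A$ be probability densities with $\int_EK_A\le e^\varepsilon\int_EK_{A'}+\delta$ for all $A,A',E$. Put $\bar K=\mathbb E_AK_A$ and $K_z=\mathbb E_{A\sim P_z}K_A$. There is a universal $C_1\ge2$ such that, for $p\ge1$,
$$\mathbb E_z\int\big(K_z-(1+r)\bar K\big)_+\le3e^{-p}+4\delta\tag{2}$$
in each of the following cases:

- (a) $\varepsilon\le1$ and $r=2\varepsilon$.
- (b) $C_1p\sqrt{\max\{1,\varepsilon\}/k}\le1$ and $r=C_1\min\{\varepsilon,\sqrt\varepsilon\}\,p/\sqrt k$.

*Proof.* Averaging the privacy inequality gives
$$\int(K_A-e^\varepsilon\bar K)_+\le\delta,\qquad\int(e^{-\varepsilon}\bar K-K_A)_+\le\delta.$$
Case (a) follows by convexity and $e^\varepsilon\le1+2\varepsilon$.

For (b), note that $r\le1$. Let $\tilde K_A$ be the pointwise projection of $K_A$ onto $[e^{-\varepsilon}\bar K,e^\varepsilon\bar K]$, so that $\int|K_A-\tilde K_A|\le2\delta$. Fix an output $\pi$ with $\bar K(\pi)>0$, and set
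$$\phi(A)=\tilde K_A(\pi)/\bar K(\pi),\qquad\Gamma_\pi(z)=\mathbb E_{P_z}\phi-\mathbb E\phi.$$
Then $e^{-\varepsilon}\le\phi\le e^\varepsilon$ and $\mathbb E\phi\le1+e^{-\varepsilon}\le2$. In particular, $\Gamma_\pi\ge-2$.

The law of $z$ has no atoms, so there is a set $S$ of probability exactly $e^{-p}$ on which $\Gamma_\pi$ takes its largest values. With $h=e^p\mathbf 1_S$ and $\Lambda$ as in Lemma B.1,
$$\mathbb E[\Gamma_\pi\mid S]=\mathbb E[\phi(\Lambda-1)]=\mathbb E[(\phi-1)(\Lambda-1)].$$

- If $\varepsilon\le1$, this is at most $2\varepsilon\|\Lambda-1\|_2$.
- If $\varepsilon>1$, take $q=2\varepsilon$ with conjugate exponent $q'$. Then $\|\phi\|_{q'}\le e^{\varepsilon/q}(\mathbb E\phi)^{1/q'}\le2\sqrt e$, and Hölder's inequality gives the bound $2\sqrt e\,\|\Lambda-1\|_q$.

In both cases Lemma B.1 yields $\mathbb E[\Gamma_\pi\mid S]\le r$ when $C_1$ is large enough. Hence $\Gamma_\pi\le r$ outside $S$, and
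$$\mathbb E_z(\Gamma_\pi-r)_+\le\mathbb E[(\Gamma_\pi+2)\mathbf 1_S]\le3e^{-p}.$$
Finally,
$$K_z-(1+r)\bar K=\bar K\,(\Gamma_\pi(z)-r)+\mathbb E_{P_z}[K_A-\tilde K_A]-\mathbb E[K_A-\tilde K_A],$$
where the first term is zero when $\bar K=0$. Taking positive parts, integrating, and averaging over $z$ gives (2). $\square$

The attack is an online version of the classical construction of coinciding contaminated laws (Huber, 1965).

**Lemma B.3.** Fix an $(\varepsilon,\delta)$-LDP protocol, a measurable assignment of a loss to each matrix $A$, and one further loss, called idle. Let $p,r$ be as in Lemma B.2. Let $a,b>0$ satisfy $a+b\le1$ and $b\ge ra$. Given $z$, let each client independently be

- *active* with probability $a$, that is, honest with the loss of an independent $A_i\sim P_z$;
- Byzantine with probability $b$;
- honest with the idle loss otherwise.

There are Byzantine strategies depending on $z$, and a law $\mathbb Q$ not depending on $z$, such that the transcript law $\mathbb P_z$ satisfies
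$$\mathbb E_z\mathrm{TV}(\mathbb P_z,\mathbb Q)\le n(3e^{-p}+4\delta).$$

*Proof.* Describe a strategy of client $i$ by the function $Q(\pi)$ equal to the product of the conditional densities of its replies in the partial transcript $\pi$. This function starts at $1$ and is unchanged when another client speaks. When $i$ speaks, it satisfies $\int Q(\pi,y)\,dy=Q(\pi)$. Randomizing over strategies averages these functions, and the transcript density is their product over clients.

Let $Q_i^\circ$ and $Q_{i,A}$ be the honest strategies for the idle loss and for the loss of $A$. Put
$$\bar Q_i=\mathbb E_AQ_{i,A},\qquad Q_{i,z}=\mathbb E_{A\sim P_z}Q_{i,A},\qquad D_i=(a+b)\bar Q_i-aQ_{i,z}.$$

*The attack.* At history $\pi$, a Byzantine client $i$ replies with density proportional to $D_i(\pi,y)_+$. This uses only $z$ and its own conversation. Call the strategy $B_i$. We claim that
$$bB_i\le(D_i)_+\quad\text{at every history}.\tag{3}$$
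Both sides equal $b$ initially. Suppose (3) holds at $\pi$ and client $i$ speaks. If $B_i(\pi)=0$, there is nothing to prove. Otherwise $D_i(\pi)\ge bB_i(\pi)>0$, and the normalizing constant satisfies
$$Z=\int D_i(\pi,y)_+\,dy\ge D_i(\pi).$$
So the reply is well defined, and $bB_i(\pi,y)=bB_i(\pi)D_i(\pi,y)_+/Z\le D_i(\pi,y)_+$. This proves (3).

*Comparison with pure noise.* Define
$$R_i=(1-a-b)Q_i^\circ+aQ_{i,z}+bB_i,\qquad\bar R_i=(1-a-b)Q_i^\circ+(a+b)\bar Q_i.$$
Then $\mathbb P_z$ has density $\prod_iR_i$. Let $\mathbb Q$ have density $\prod_i\bar R_i$. By (3) and $b\ge ra$,
$$R_i-\bar R_i=bB_i-D_i\le(-D_i)_+\le\big(Q_{i,z}-(1+r)\bar Q_i\big)_+.$$
Write $\bar R_{-i}=\prod_{j\ne i}\bar R_j$. For nonnegative numbers,
$$\Big(\prod_i\bar R_i-\prod_iR_i\Big)_+\le\sum_i(\bar R_i-R_i)_+\bar R_{-i}.$$
Both $\bar R_i\bar R_{-i}$ and $R_i\bar R_{-i}$ are probability densities, so the positive and negative parts of their difference have equal integrals. Therefore
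$$\mathrm{TV}(\mathbb P_z,\mathbb Q)\le\sum_i\int(R_i-\bar R_i)_+\bar R_{-i}\le\sum_i\int\big(Q_{i,z}-(1+r)\bar Q_i\big)_+\bar R_{-i}.$$
The density $K_A=Q_{i,A}\bar R_{-i}$ describes an honest execution in which the other clients hold random losses independent of $A$ and $z$. By Definition 3.1 it satisfies the hypothesis of Lemma B.2. Apply (2) to each summand. $\square$

It remains to turn the hidden direction into a saddle point. For symmetric $S$, and with $\langle x\rangle=\sqrt{1+\|x\|^2}$, define
$$\Psi_S(x)=\frac{\langle x\rangle}2-\frac{x^\top Sx}{2\langle x\rangle^2}.$$
For $j\le3$ and $l\in\{1,-2\}$, the $j$-th derivatives of $\langle x\rangle^l$ and $x^\top Sx$ have norms $O(\langle x\rangle^{l-j})$ and $O(\|S\|\langle x\rangle^{2-j})$, uniformly in $d$. By the product rule, there is a universal $C_0\ge1$ such that the first three derivatives of $\Psi_S$ have norm at most $C_0(1+\|S\|)$.

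Call $S$ *spiked along* a unit vector $w$ if
$$\|S\|\le1.1,\qquad w^\top Sw\ge0.9,\qquad S\preceq ww^\top+0.1I.$$

**Lemma B.4.** Let $S$ be spiked along $w$.

1. We have $0.03\le\Psi_S(0)-\inf\Psi_S\le0.55$. The only critical points are the strict saddle $0$ and two global minimizers.
2. If $\langle x,w\rangle^2\le0.1\|x\|^2$, then $\Psi_S(x)\ge\Psi_S(0)$. Moreover, $\|\nabla\Psi_S(x)\|\ge c$ or $\lambda_{\min}(\nabla^2\Psi_S(x))\le-0.2$.

*Proof.* Everywhere, $\Psi_S\ge\Psi_S(0)-0.55$. At $x=\sqrt{0.44}\,w$,
$$\Psi_S(x)-\Psi_S(0)\le0.1-0.45\cdot0.44/1.44<-0.03.$$
The matrix $\nabla^2\Psi_S(0)=\frac12I-S$ has an eigenvalue at most $-0.4$. Along a ray $x=te$ with $\|e\|=1$,
$$\frac{d}{dt}\Psi_S(te)=\frac t{\langle x\rangle}\Big(\frac12-\frac{e^\top Se}{\langle x\rangle^3}\Big).\tag{4}$$
The gradient equals $-Sx/\langle x\rangle^2$ plus a multiple of $x$. So a nonzero critical point is an eigenvector, and by (4) its eigenvalue is $\langle x\rangle^3/2>1/2$. Exactly one eigenvalue of $S$ exceeds $0.1$, which gives one pair $\pm x^\star$. These points are global minimizers because $\Psi_S$ is even and coercive.

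In part 2, the case $x=0$ is clear. Otherwise $e^\top Se\le0.2$, so (4) is at least $0.3t/\langle x\rangle$ along the whole ray. This gives $\Psi_S(x)\ge\Psi_S(0)$, and it gives the gradient bound when $t\ge1/(11C_0)$. For smaller $t$, the Hessian is within $2.1/11<0.2$ of its value at $0$. $\square$

## C Proof of Theorem 5.1

**Scaling.** Take $x^0=0$. For $a\in(0,1]$, chosen below, put $\theta=a/(7C_0)$ and
$$f_S(x)=\frac\Delta L\,\Psi_S\big(L\sqrt{\theta/\Delta}\;x\big).$$
The first three derivatives of $\Psi_S$ are multiplied by $\sqrt{\theta\Delta}$, $\theta L$ and $\theta^{3/2}L^2/\sqrt\Delta$. If $\|S\|\le6/a$, then $C_0(1+\|S\|)\le1/\theta$. So $f_S$ satisfies Assumption 3.1, using $\chi\ge1$. Its gradient vanishes at $0$ and has norm at most $\sqrt{\Delta/\theta}$. Assumption 3.2 holds with exact gradients.

If honest client $i$ holds $f_{S_i}$, then $f=f_{\bar S}$ with $\bar S=\frac1G\sum_{i\in\mathcal G}S_i$. By Lemma B.4, it suffices to choose $a\ge c\rho_\star$ and find an instance and attack for which
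$$\bar S\text{ is spiked along some }w,\qquad\mathbb P\big(\langle\hat x,w\rangle^2\le0.1\|\hat x\|^2\big)\ge0.9.\tag{5}$$
Assumption 3.3 then holds. On the event in (5), we get $f(\hat x)\ge f(0)$ and $\mathcal E(\hat x)\ge c\theta$.

**Choice of parameters.** Put $p=\log(300n)$, which is of order $\log n$. Note that
$$\kappa(n)=\frac1{\varepsilon_1}\Big(1+\frac{\sqrt{d/\max\{1,\varepsilon\}}}{\log n}\Big).$$
If case (b) of Lemma B.2 applies, take its $r$. Otherwise $\kappa(n)\le C/\varepsilon_1$, and for $\varepsilon\le1$ we take $r=2\varepsilon$. In both cases $r\le\min\{2,C/\kappa(n)\}$. The remaining case, in which $\varepsilon>1$ and $\kappa(n)\le C$, is treated last.

Set $b=\delta_{\rm byz}/2$ and $a=\min\{1/2,b/r\}$. Then $a\ge c\rho_\star$ and $a\ge\delta_{\rm byz}/4$.

**The random instance.** Let $\mathcal D(A)=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$, padded with a zero row and column if $d$ is odd. Define
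$$S(A)=\sqrt{2/k}\;\mathcal D(A)\,\mathbf 1\{\|A\|\le4\sqrt k\},$$
so that $\|S(A)\|<6$. Apply Lemma B.3, giving active clients the matrix $\frac{1-b}aS(A_i)$ and idle clients the matrix $0$. By the choice of $p$ and the bound on $\delta$,
$$\mathbb E_z\mathrm{TV}(\mathbb P_z,\mathbb Q)\le0.02.$$

Let $\hat u=u/\|u\|$, $w=(\hat u,v)/\sqrt2$ and $w'=(\hat u,-v)/\sqrt2$. Then $\mathcal D(\hat uv^\top)=ww^\top-w'w'^\top$. Let $N$ be the number of active clients. Conditionally on the client types, for $N\ge1$,
$$\mathbb E\Big\|\frac1N\sum_{i\text{ active}}S(A_i)-\mathcal D(\hat uv^\top)\Big\|
\le\mathbb E\Big|\frac{\|u\|}{\sqrt{2k}}-1\Big|+\frac{2\sqrt2}{\sqrt N}+\sqrt{\frac2k}\,\mathbb E\big[\|A\|\mathbf 1\{\|A\|>4\sqrt k\}\big].$$
The first two terms come from (1). The last accounts for truncation, using that each $A_i$ is marginally standard Gaussian. By Gaussian concentration, the sum is $O(k^{-1/2}+N^{-1/2})$.

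Since $an$ and $bn$ exceed a large constant, Chebyshev's inequality shows that with probability at least $0.99$,
$$|\mathcal B|\le\delta_{\rm byz}n,\qquad N\ge an/2,\qquad\Big|\frac{N(1-b)}{aG}-1\Big|\le0.01.$$
Markov's inequality then shows that with probability at least $0.97$, the instance has $|\mathcal B|\le\delta_{\rm byz}n$ and $\|\bar S-(ww^\top-w'w'^\top)\|\le0.1$. Call such an instance good. Its matrix $\bar S$ is spiked along $w$.

**The output misses $w$.** If the transcript is drawn from $\mathbb Q$, then $\hat x$ is independent of $z$. Since $\mathbb Eww^\top\preceq I/(2k)$, Markov's inequality gives
$$\mathbb P\big(\langle\hat x,w\rangle^2>0.1\|\hat x\|^2\big)\le5/k\le0.05.$$
In the attacked execution this probability is at most $0.07$. So, with probability at least $0.9$, the instance is good and the output has small overlap with $w$. By averaging, some good realization of $z$, the client types and the matrices $A_i$ satisfies (5).

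**The remaining case.** Here $\rho_\star\le C\delta_{\rm byz}$, and privacy is not needed. Form $100$ disjoint groups of $N=\lfloor\delta_{\rm byz}n/100\rfloor$ clients, and put $a=N/(n-99N)\ge\delta_{\rm byz}/200$. Give group $j$ the matrix $e_je_j^\top/a$ and all other clients the matrix $0$. Everyone follows the protocol.

In instance $j$, the $99$ groups other than $j$ are Byzantine, so $\bar S=e_je_j^\top$. The law of $\hat x$ is the same in all instances. At most nine indices satisfy $\hat x_j^2>0.1\|\hat x\|^2$, so (5) holds for some $j$. $\square$

## D Estimation and Descent Lemmas

The *target* of a probe is $\langle w,g\rangle$ for a vector input and $w^\top Hw$ for a matrix input. Let $\bar\psi_w$ be the maximum of $|\psi_w|$ over all replies, as a function of the seed. A probe has *bias* $\beta$, *influence* $\mathcal I$ and *scale* $V$ if, for every input and every unit $w$,
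$$|\mathbb E\psi_w-\text{target}|\le\beta,\qquad\mathbb E\bar\psi_w\le\mathcal I,\qquad\mathbb Ee^{\bar\psi_w^2/V^2}\le2.$$

**Lemma D.1.** The three probes are $(\varepsilon,0)$-private and have the following parameters.

| Probe | $\beta$ | $\mathcal I$ | $V$ |
|---|---|---|---|
| Vector | $0$ | $1/\vartheta$ | $C/\vartheta$ |
| Window | $\rho/100$ | $B/(\vartheta s^2)$ | $CBe^{6s^2}/\vartheta$ |
| Averaged | $\rho/100$ | $B'$ | $CB'$ |

*Proof.* Privacy follows from $(1+\vartheta)/(1-\vartheta)=e^{\varepsilon_1}$ and basic composition.

*Vector probe.* For $g\ne0$, we have $\mathbb E[\omega\operatorname{sign}\langle g,\omega\rangle]=\sqrt{2/\pi}\,g/\|g\|$. So $\mathbb E\tilde g=g$, which also holds for $g=0$. Moreover, $\bar\psi_w=\sqrt{\pi/2}\,|\langle w,\omega\rangle|/\vartheta$.

*Averaged probe.* Before clipping, the score is an average of $j_0$ independent variables of scale $C\sqrt d$ and mean $w^\top Hw\in[-1,1]$. It deviates from its mean by more than $t$ with probability at most $2e^{-ct^2j_0/d}$. Integrating over $t\ge B'-1$ bounds the bias by $\rho/100$, provided the constant in $B'$ is large enough. Clipping gives $\bar\psi_w\le B'$.

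*Window probe.* The influence and scale follow from $m_s\ge s\ge1$ and $\pi_s\ge e^{-3s^2}$.

For the bias, condition on both inner products lying in $[s,s+1]$. Then $\mathbb E\psi_w$ equals the conditional mean of $\mathrm{clip}_B(\omega^\top H\omega')/m_s^2$. The components $\omega_\perp,\omega'_\perp$ orthogonal to $w$ remain independent standard Gaussians. Thus
$$\omega^\top H\omega'=X+\varsigma Z,\qquad X=\langle\omega',w\rangle\,\omega^\top Hw,\qquad0\le\varsigma\le\|\omega\|,$$
where $Z$ is standard Gaussian and independent of $(X,\varsigma)$. We have $\mathbb EX=m_s^2\,w^\top Hw$. Also $|X|\le2s(2s+|Z'|)$, where $Z'=\omega_\perp^\top Hw$ is Gaussian with variance at most $1$. Hence $\|X\|_2\le6s^2$.

The function $t\mapsto t-\mathbb E_Z\mathrm{clip}_B(t+\varsigma Z)$ vanishes at $0$ and has derivative $\mathbb P(|t+\varsigma Z|>B)$. By Cauchy–Schwarz, the bias is therefore at most
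$$m_s^{-2}\,\mathbb E\big[|X|\mathbf 1\{|X|+\varsigma|Z|>B\}\big]\le6\,\mathbb P\big(|X|+\varsigma|Z|>B\big)^{1/2}.$$
Let $l=2\log(1400/\rho)$. Outside an event of probability $5e^{-l}$, we have $|Z|,|Z'|\le\sqrt{2l}$ and $\|\omega\|\le2s+\sqrt d+\sqrt{2l}$. Since $s^2\le\sqrt d$, these imply $|X|+\varsigma|Z|\le14l\sqrt d=B$. The bias is at most $14e^{-l/2}=\rho/100$. $\square$

**Local estimates.** Polls take place only when $\|x-x^0\|\le D$. There, Assumptions 3.1 and 3.3 give
$$\|\nabla f_i(x)\|\le\sqrt\Delta+\sqrt{2\Delta}+LD\le\tau.$$
So the exact inputs $\nabla f_i(x)/\tau$ and $\nabla^2f_i(x)/L$ are admissible.

A client estimates its gradient with a minibatch of size $b_0$. It estimates each Hessian column by a finite difference of two minibatch gradients at distance $t_0$. The expected Frobenius error is at most $\sqrt d\,\big(Mt_0/2+2\sigma/(t_0\sqrt{b_0})\big)$. The client then normalizes and takes the Euclidean projection onto the convex set of admissible inputs, which cannot increase the error. Polynomially many oracle calls make both expected normalized errors at most $\rho/1000$. Privacy holds whatever these estimates are.

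**Lemma D.2.** Suppose the whole run uses at most $\nu n$ clients, with $\nu\le1/2$. Fix a poll and a unit vector $w$. Conditionally on the past, with probability at least $1-4e^{-t}$, the average score differs from the honest average of the exact targets by at most
$$\beta+\rho/1000+2\delta_{\rm byz}(\mathcal I+1)+2\nu+CV\sqrt{t/m}.$$

*Proof.* Reveal the sampled clients, their seeds and the honest replies one client at a time. For the $j$-th client, put
$$X_j=\psi_w\mathbf 1\{\text{honest}\},\qquad Y_j=\bar\psi_w\mathbf 1\{\text{Byzantine}\}.$$
Whatever the attackers send, the average score is within $\frac1m\sum_jY_j$ of $\frac1m\sum_jX_j$.

The next client is uniform on a set of at least $(1-\nu)n$ clients, and is independent of its seed. So the conditional mean of $Y_j$ is at most $2\delta_{\rm byz}\mathcal I$.

The law of this client is within total variation $\nu+\delta_{\rm byz}$ of the uniform law on $\mathcal G$, and targets lie in $[-1,1]$. So the conditional mean of $X_j$ is within $\beta+\rho/1000+2(\nu+\delta_{\rm byz})$ of the honest average. Apply the martingale inequality of Appendix A to both sequences. $\square$

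Call a gradient poll *accurate* if $\|\hat g-\nabla f(x)\|\le\sqrt{\rho\Delta}/4$. Call a curvature poll *accurate* if $|\hat q(w)-w^\top\nabla^2f(x)w/L|\le\rho/4$ for all $w\in\mathcal N$.

**Lemma D.3.** If Algorithm 1 returns $x$ in step 4 after accurate polls, then $\mathcal E(x)\le\rho$. Conditionally on the past, each attempt either returns or contains an inaccurate poll with probability at least $1/2$.

*Proof.* At a return, $\|\nabla f(x)\|\le\sqrt{\rho\Delta}$ and $w^\top\nabla^2f(x)w\ge-3\rho L/4$ on $\mathcal N$. Passing from the net to the sphere costs at most $\rho L/4$. This proves the first claim.

After an accurate poll, a gradient step satisfies $\langle\nabla f(x),\hat g/\|\hat g\|\rangle\ge\sqrt{\rho\Delta}/2$. By smoothness, it decreases $f$ by at least $\rho\Delta/(8L)$.

A curvature step has length $\eta=\rho L/(4M)$ and satisfies $w^\top\nabla^2f(x)w\le-\rho L/4$. The random sign cancels the linear term, so the expected decrease is at least
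$$\rho L\eta^2/8-M\eta^3/6=\rho L\eta^2/12.$$

Stop the attempt when it returns, is abandoned, or first makes an inaccurate poll. Let $N_1$ and $N_2$ count the gradient and curvature steps before stopping, and let $x'$ be the point reached. Each sign is drawn after the decision to take that step. Since $f(x^0)-f(x')\le\Delta/L$,
$$\mathbb EN_1\le\frac8\rho,\qquad\mathbb EN_2\le\frac{12\Delta}{\rho L^2\eta^2}=\frac{192\chi}{\rho^3}.$$
Thus $\mathbb E(N_1+N_2)\le T/4$. The curvature steps are martingale differences, so
$$\mathbb E\|x'-x^0\|\le\frac{\sqrt{\rho\Delta}}{2L}\,\mathbb EN_1+\eta\sqrt{\mathbb EN_2}\le(4+\sqrt{12})\frac{\sqrt{\Delta/\rho}}L\le\frac D4.$$
By Markov's inequality, each of the two causes of abandonment triggers the stop with probability at most $1/4$. $\square$

## E Proof of Theorem 5.2

Each client answers at most one probe, so Lemma D.1 gives privacy and the bit count.

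There are at most $J=2TK$ polls. Take $\nu=c\rho$. Let $V$ be the largest scale of the probes in use, and set
$$t=d\log(17/\rho)+\log(8J/\alpha),\qquad m=\lceil CV^2t/\rho^2\rceil.$$
By Lemma D.1, we can choose $n_0=\widetilde O(\chi d^2/(\rho^6\varepsilon_1^2))$ with $n_0\ge3$ such that
$$Jm/\nu\le n_0e^{12(s^2-1)}\quad\text{if }\varepsilon\le1,\qquad Jm/\nu\le n_0\quad\text{if }\varepsilon>1.$$
For $\varepsilon\le1$, choose
$$s^2=\min\Big\{\sqrt d,\ 1+\tfrac1{12}\log(n/n_0)\Big\}.$$
In both cases at most $\nu n$ clients are used. The influences of all probes in use are at most
$$C\kappa(n/n_0)\log(2/\rho)\quad\text{if }\varepsilon\le1,\qquad C\big(1+\sqrt{d/\varepsilon}\big)\sqrt{\log(2d/\rho)}\quad\text{if }\varepsilon>1.$$
With suitable constants, the hypothesis on $\delta_{\rm byz}$ makes the last three terms in Lemma D.2 sum to at most $\rho/1000$.

Take a union bound over all polls and directions. Use $\mathcal N$ for curvature polls and a $1/2$-net for gradient polls. Both nets have at most $(17/\rho)^d$ points. With probability at least $1-\alpha/2$, all curvature scores on $\mathcal N$ are within $\rho/50$ of their targets, and all gradient scores on the $1/2$-net are within $\rho/500$. The latter gives
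$$\|\hat g-\nabla f(x)\|\le2\tau\rho/500<\sqrt{\rho\Delta}/4.$$
So all polls are accurate with probability at least $1-\alpha/2$.

By Lemma D.3, the probability that all $K$ attempts are abandoned with no inaccurate poll is at most $2^{-K}\le\alpha/2$. Outside these two failure events, $\mathcal E(\hat x)\le\rho$. $\square$

## F Proofs in Special Cases

**Proof of Corollary 5.3.** For $\varepsilon\le1$, we have $1/\kappa(n)=\Theta(\varepsilon\min\{1,\log n/\sqrt d\})$. Take $\rho$ below the constant in Theorem 5.1. That theorem rules out success whenever $\kappa(n)\delta_{\rm byz}\ge1$ and $\delta_{\rm byz}n\ge C$. We may take $n_0\ge Cd/\varepsilon$, so for $n\ge n_0^2$ the second condition follows from the first.

Conversely, $n\ge n_0^2$ gives $\kappa(n/n_0)\le2\kappa(n)$, and Theorem 5.2 applies when $\kappa(n)\delta_{\rm byz}\le c$. This proves part 1. Part 2 follows by solving the conditions of the two theorems for $n$. $\square$

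**Proof of Corollary 5.4.** Part 1 is Theorem 5.2 with $\delta_{\rm byz}=0$. The other parts modify the curvature poll and then follow Appendix E.

For part 2, clients send $H$ itself and the server uses $\psi_w=\mathrm{clip}_1(w^\top Hw)$. This has zero bias and influence $1$. Gradient polls use $\varepsilon_1=1$.

For part 3, return $x$ as soon as the test in step 2 fails. Only vector probes are used, and their influence is at most $3/\varepsilon_1$.

For part 4, apply one vector probe to $H/\sqrt d$ and use the unclipped score $\sqrt d\,\langle ww^\top,\tilde g\rangle$. It has zero bias, and its influence and scale are $O(\sqrt d/\varepsilon_1)$. The average score is a quadratic form in $w$. Its error on the sphere is at most twice its error on $\mathcal N$, so step 3 can minimize over the whole sphere by computing an eigenvector. $\square$

**Proof of Corollary 5.5.** In the first case, $\kappa(n)=\Omega(\sqrt d/\log^{3/2}n)$.

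In the second, $(\mu^2/2)$-zCDP implies $(\varepsilon,\delta)$-privacy with $\varepsilon=\mu^2/2+\mu\sqrt{2\log(1/\delta)}$ (Bun and Steinke, 2016, Proposition 1.3). Take $\delta=1/(400n)$. If $\mu\le\sqrt{\log n}$, then $\varepsilon\le C\mu\sqrt{\log n}$. Otherwise $\sqrt\varepsilon\le C\mu$. Hence $\kappa(n)\ge c\sqrt d/(\mu\log^{3/2}n)$, and Theorem 5.1 applies. $\square$
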